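# Computationally Optimal Rates for Regularized Least Squares Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study least squares regression regularized by an efficiently computable norm whose unit ball has entropy numbers of order $i^{-1/(2p)}$. For $p>1$, least squares is known to miss the minimax rate by a power of the sample size. We show that this loss is computational. Under the decisional Diffie–Hellman or the learning with errors assumption, the worst-case rates of regularized least squares are optimal, up to a constant factor, among *all* polynomial-time learning methods. This holds for every $p>1$, every exponent $q\ge1$ of the regularization term, and every polynomial decay of the approximation error. For methods that use the norm only through a convex solver, the same lower bound holds unconditionally.

## 1 Introduction

Suppose that $D=((x_1,y_1),\dots,(x_n,y_n))$ is drawn independently from an unknown distribution $P$ on $X\times[-1,1]$ with marginal $P_X$ and regression function $f_P^*$. In least squares regression one looks for a function $f$ with small excess risk
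$$\mathcal E_P(f):=\mathbb E_P(y-f(x))^2-\mathbb E_P(y-f^*_P(x))^2=\|f-f_P^*\|^2_{L_2(P_X)} .$$
We consider the methods
$$f_{D,\lambda}\in\arg\min_{f\in E}\Big(\lambda\|f\|_E^q+\frac1n\sum_{i=1}^n(y_i-f(x_i))^2\Big),\tag{1}$$
where $E$ is a Banach space of bounded functions, $q\ge1$, and $\lambda>0$. Predictions are made with the function $\widehat f_{D,\lambda}$ obtained by clipping $f_{D,\lambda}$ to $[-1,1]$.

For reproducing kernel Hilbert spaces, the work of Mendelson and Neeman [17] suggested that optimal rates might require a regularizer for which no efficient algorithm was available. Steinwart, Hush, and Scovel [25] showed that there is no such conflict. Suppose that the entropy numbers of the unit ball in $L_2(P_X)$ decay like $i^{-1/(2p)}$ with $p<1$, that the approximation error decays like $\lambda^\beta$, and that a sup-norm inequality holds. Then every $q\ge1$, including the tractable choice $q=2$, gives the rate $n^{-\beta/(\beta+p)}$. See [10] for later refinements.

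Many convex classes have $p>1$. Examples are Lipschitz functions in dimension three or more and convex functions in dimension five or more. Birgé and Massart [3] showed that least squares over such a class may only achieve $n^{-1/(2p)}$, and [7, 14, 21] contain further examples of its suboptimality. The faster rate $n^{-1/(1+p)}$ is attained by estimators that search through exponentially large nets [22, 29].

Efficient repairs have been found case by case. One of them is contained in [25]: the target classes there have entropy exponent $p/\beta$, which can be arbitrarily large, and they are learned by regularizing with a smoother norm. Others, optimal up to logarithms, concern convex regression [15] and symmetric norms [19]. One may therefore hope that every efficiently computable norm admits an efficient method with the minimax rate, see also [18]. The known computational lower bounds in statistics, such as [2, 9, 30], concern non-convex classes. We are not aware of one for convex classes over which least squares can be solved efficiently.

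In this work we show that there is no general repair, and we determine the exact cost of efficiency. For $p>1$, the best rate that a polynomial-time method can guarantee is
$$n^{-\frac{\beta}{p\beta+p}}\qquad\text{instead of}\qquad n^{-\frac{\beta}{\beta+p}},$$
and (1) attains it for every $q$. Thus no efficiently computable change of the regularizer, the loss, or the post-processing improves on regularized least squares in the worst case.

The lower bound starts from an idea in computational convexity, see [5]: a spike attached to a high-dimensional ball is hard to find. The main difficulty is that the learning method sees the complete description of the norm. This description must allow the norm to be computed at *every* point, including the points near the spike, and it must still conceal the spike from someone who holds a noisy sample of it. We let the spike be a codeword that encodes a cryptographic key. A list decoder recovers the key from every vector that is sufficiently correlated with the spike. A wire-tap code [27] makes the sample, whose correlation is only a constant factor smaller, almost independent of the key. The randomness of the wire-tap code is published in encrypted form under this same key. Codes and cryptography were combined earlier in [9] to obtain sample complexity gaps for Boolean concept classes.

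Section 2 states and discusses the results. The upper bound is proved in Section 3 and the lower bounds in Section 4.

## 2 Results

Throughout, $E$ is a separable Banach space of measurable functions on $X$ with unit ball $B_E$, and $\|f\|_\infty\le\|f\|_E$. By $f_{D,\lambda}$ we mean any function that minimizes the objective in (1) up to $1/n$. The entropy number $e_i(A,F)$ is the infimum of all $\varepsilon$ such that $A$ is covered by $2^{i-1}$ balls of radius $\varepsilon$ in $F$. We write $D_X$ for the empirical measure of $x_1,\dots,x_n$.

Our complexity assumption is that, for the given sample size $n$ and all $i\ge1$,
$$e_i(B_E,L_2(P_X))\le a\,i^{-\frac1{2p}}\qquad\text{and}\qquad \mathbb E_{D\sim P^n}\,e_i(B_E,L_2(D_X))\le a\,i^{-\frac1{2p}} .\tag{2}$$
These are the two consequences of eigenvalue decay that appear in [25]. We also use the approximation assumption of that paper: for some $\beta\in(0,1]$,
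$$\inf_{f\in E}\big(\lambda\|f\|_E^2+\mathcal E_P(f)\big)\le\lambda^\beta,\qquad\lambda>0.\tag{3}$$
For $\beta=1$ it holds whenever $f_P^*\in B_E$. Finally, we write
$$\varepsilon_n:=n^{-\frac{\beta}{p(1+\beta)}} .$$

We begin with the upper bound. Its proof is standard, and for $\beta=1$ the rate is that of [3].

**Theorem 1** *Let $p>1$, $a\ge1$, $\beta\in(0,1]$, and $q\ge1$. There are constants $c_1=c_1(a,p)$ and $c_2=c_2(a,p,q)$ with the following property. Assume (2) and (3), and put*
$$\lambda_n:=c_1\,n^{-\frac{2\beta+q(1-\beta)}{2p(1+\beta)}} .$$
*Then, for $\lambda\in[\lambda_n,2\lambda_n]$, we have $\mathcal E_P(\widehat f_{D,\lambda})\le c_2\,\varepsilon_n$ with probability at least $1-2\exp(-n^{1-1/p})$.*

If $P_X$ is known and running time is ignored, one can do better. Put $\lambda:=n^{-1/(\beta+p)}$. By (3), the set $\sqrt2\lambda^{(\beta-1)/2}B_E$ contains a function with excess risk at most $2\lambda^\beta$. By (2), this set has an $O(\lambda^{\beta/2})$-net of cardinality $2^{\lceil\lambda^{-p}\rceil}$. Empirical risk minimization over the clipped net therefore has the rate $n^{-\beta/(\beta+p)}$, see [24, Theorem 7.2]. For $p>1$ this beats $\varepsilon_n$ by a power of $n$.

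To discuss running time we need a model of computation.

**Definition 2** *Let $(E_\omega)_{\omega\in\Omega}$ be indexed by a set of binary strings, where $E_\omega$ consists of all real functions on a set $X_\omega$ with at most $|\omega|$ elements, and $\|f\|_\infty\le\|f\|_{E_\omega}\le2^{|\omega|}\|f\|_\infty$. The family is called **tractable** if one deterministic algorithm, given $\omega\in\Omega$, a rational $f$, and $l\ge1$, computes $\|f\|_{E_\omega}$ up to $2^{-l}$ in time polynomial in $l$ and the input length. A **polynomial-time learning method** is a randomized polynomial-time algorithm that receives $\omega$ and $D$ and prints the values of a function $f_D$ on $X_\omega$.*

For a tractable family and integer $q$, the ellipsoid method [12, Theorem 4.3.13] turns (1) into a polynomial-time learning method. Note that Definition 2 allows a method to be tailored to the family and to $p$ and $\beta$, and that it does not restrict the form of $f_D$.

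Our main result uses the following cryptographic assumption. We regard the public key as a part of every ciphertext.

**Definition 3** *We say that **key-dependent encryption is possible** if, for every polynomial $\ell$, there is a polynomial-time encryption scheme with secret keys $w\in\{0,1\}^\kappa$ and deterministic decryption such that:*

*i) every message of at most $\ell(\kappa)$ bits is decrypted correctly with probability $1-o(1)$;*

*ii) every polynomial-size randomized adversary that chooses a circuit $\Gamma$ of size at most $\ell(\kappa)$, and then receives an encryption of $\Gamma(w)$, outputs $w$ with a probability that decays faster than any power of $\kappa$.*

Barak, Haitner, Hofheinz, and Ishai [1] proved that, under either the decisional Diffie–Hellman assumption or the learning with errors assumption, there is for every polynomial $\ell$ a scheme in which encryptions of such values $\Gamma(w)$ cannot be distinguished from encryptions of zeros. This implies *ii)*, because an adversary who finds $w$ can also request an encryption of a long random constant and decrypt it. Hence either assumption implies that key-dependent encryption is possible.

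**Theorem 4** *Assume that key-dependent encryption is possible, and let $p>1$ and $\beta\in(0,1]$. There are a constant $a=a(p)$ and a tractable family $(E_\omega)$ with the following property. For every polynomial-time learning method and all sufficiently large $n$, there are an $\omega$ of length polynomial in $n$ and a distribution $P$ on $X_\omega\times\{-1,1\}$ with uniform marginal such that $E_\omega$ and $P$ satisfy (2) and (3), and*
$$\mathcal E_P(f_D)\ge\frac1{16}\,n^{-\frac{\beta}{p(1+\beta)}}$$
*with probability at least $0.9$.*

Theorems 1 and 4 match up to a constant factor. Since the marginal in Theorem 4 is known, an unrestricted method learns the same problems at the rate $n^{-\beta/(\beta+p)}$. The two exponents agree at $p=1$ and differ for every $p>1$.

Theorem 4 is a worst-case statement, in which both the norm and the distribution may vary with $n$. It does not say that a particular class, such as the Lipschitz functions, is hard to learn. Our remaining results show to what extent the gap persists for other entropy conditions and other norms. The first two need no hardness assumption and concern the following class of methods.

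**Definition 5** *Let $E$ be finite-dimensional. A **solver** for $E$ answers three types of queries. Given $f$, it returns $\|f\|_E$. Given a convex $\Psi:E\to\mathbb R$ and $r>0$, it returns a minimizer of $\Psi$ over $rB_E$. Given a convex $\Psi$ that is bounded below, $\lambda>0$, and $q\ge1$, it returns a minimizer of $\Psi+\lambda\|\cdot\|_E^q$. A **solver-based method** has access to the norm only through a solver, and is otherwise unrestricted.*

Bagged, boosted, reweighted, and debiased versions of (1), with any convex loss, are solver-based. For such methods the lower bound holds even under the distribution-free entropy condition.

**Theorem 6** *Let $p>1$ and $\beta\in(0,1]$. There is a constant $a=a(p)$ such that the following holds for all sufficiently large $n$. For every solver-based method on $X=\{1,\dots,n\}$ with at most $\exp(n^{1/(5p)})$ queries, there are a space $E$ with*
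$$e_i(B_E,\ell_\infty(X))\le a\,i^{-\frac1{2p}},\qquad i\ge1,\tag{4}$$
*a solver for $E$, and a distribution $P$ with uniform marginal satisfying (3), such that $\mathcal E_P(f_D)\ge\varepsilon_n/16$ with probability at least $0.9$.*

The spaces constructed for Theorem 4 do not satisfy (4), and we do not know whether that theorem remains true under (4).

For solver-based methods, the obstruction can be produced by adding a single pair of points to almost any unit ball. We state this for Gaussian noise and fixed design. Let $G$ be a standard Gaussian vector in $\mathbb R^n$, let $B_2$ be the Euclidean unit ball, and write $\mathrm w(A):=\mathbb E\sup_{v\in A}\langle G,v\rangle$. For a symmetric convex body $K$, let $t(K)$ be the largest $t$ with $\mathrm w(K\cap tB_2)\ge t^2$. This is the fixed point that appears in the usual localized analysis of least squares. We write $K_u:=\operatorname{conv}(K\cup\{\pm u\})$.

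**Theorem 7** *There are universal constants $c,C>0$ such that the following holds for all $\tau\ge1$ and all symmetric convex bodies $K\supset\sqrt\tau B_2$ in $\mathbb R^n$.*

*i) For all $u\in\mathbb R^n$ and $\theta\in K_u$, the least squares estimator over $K_u$, applied to $\theta+G$, has mean squared Euclidean error at most $C\,t(K)^2$.*

*ii) For every solver-based method with at most $e^{\tau/8}/200$ queries, there are a vector $u$ and a solver for the norm with unit ball $K_u$ such that the method, applied to $u+G$, has mean squared Euclidean error at least $c\,t(K)^2/\ln(n+1)$.*

Thus the local Gaussian width, normally used only for upper bounds, describes up to a logarithm what solver-based methods can achieve on the bodies $K_u$.

Finally, the norms of Theorem 4 contain a ciphertext. Our last result shows that a gap, although a smaller one, also occurs for explicit norms that contain no secret. It uses the *planted clique hypothesis*: for every $\delta>0$, polynomial-size circuits recover a $k$-clique planted in the random graph $G(\lceil k^{2+\delta}\rceil,1/2)$ only with probability $o(1)$.

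**Theorem 8** *Assume the planted clique hypothesis. Let $p>1$, $\vartheta:=\min\{1,(p-1)/2\}$, and $\epsilon>0$. There is a tractable sequence $(E_n)$, given by explicit semidefinite programs, with the following property. For every polynomial-time learning method and all sufficiently large $n$, there is a distribution $P$ with uniform marginal and $f_P^*\in B_{E_n}$ such that (2) holds with $a=1$ and*
$$\mathcal E_P(f_D)\ge n^{-\frac1{1+p+\vartheta/2}-\epsilon}$$
*with probability at least $0.9$.*

For small $\epsilon$, this is polynomially slower than the rate $n^{-1/(1+p)}$ of an unrestricted method.

## 3 Proof of the Upper Bound

In the proofs, $C$ denotes constants that depend at most on $p$ and may change from line to line. The symmetrization, contraction, and chaining inequalities we use can be found in [16].

**Proof of Theorem 1:** Put $\tau:=n^{1-1/p}\ge1$ and $\rho:=n^{\frac{1-\beta}{2p(1+\beta)}}\ge1$. Then $\rho\,n^{-1/(2p)}=\varepsilon_n$ and $\lambda_n=c_1\varepsilon_n\rho^{-q}$. We write $h_f(x,y):=(y-f(x))^2-(y-f_P^*(x))^2$.

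Let $\zeta_1,\dots,\zeta_n$ be independent random signs. Chaining, (2), and $p>1$ give
$$\mathbb E\sup_{f\in B_E}\frac1n\sum_{i=1}^n\zeta_if(x_i)\le\frac C{\sqrt n}\sum_{2^j\le n}2^{j/2}\,\mathbb E\,e_{2^j}(B_E,L_2(D_X))\le Ca\,n^{-\frac1{2p}} .$$
Let $\Phi(r):=\sup_{\|f\|_E\le r}(\mathbb E_P-\mathbb E_D)h_{\widehat f}$. The clipped loss is $4$-Lipschitz, so symmetrization and contraction yield $\mathbb E\Phi(r)\le Car\,n^{-1/(2p)}$. Since $|h_{\widehat f}|\le4$, McDiarmid's inequality shows that $\Phi(r)$ exceeds its mean by $8r\,n^{-1/(2p)}$ with probability at most $e^{-2r^2\tau}$. We apply this to $r=2^j\rho$ for all $j\ge0$. With probability at least $1-e^{-\tau}$ we obtain
$$(\mathbb E_P-\mathbb E_D)h_{\widehat f}\le c_1\varepsilon_n\max\{1,\|f\|_E/\rho\},\qquad f\in E,\tag{5}$$
which defines $c_1$.

By (3) with $\lambda=\varepsilon_n^{1/\beta}$, there is an $f_0$ with $\|f_0\|_E\le\sqrt2\rho$ and $\mathcal E_P(f_0)\le2\varepsilon_n$. It satisfies $|h_{f_0}|\le6\rho^2$ and $\mathbb E_Ph_{f_0}^2\le(\|f_0\|_\infty+3)^2\mathcal E_P(f_0)\le40\rho^2\varepsilon_n$. Since $\tau\rho^2/n=\varepsilon_n^2$, Bernstein's inequality gives $\mathbb E_Dh_{f_0}\le19\varepsilon_n$ with probability at least $1-e^{-\tau}$.

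Assume that both events occur, and put $t:=\|f_{D,\lambda}\|_E/\rho$. Clipping does not increase the empirical risk, so (1) and (5) yield
$$\mathcal E_P(\widehat f_{D,\lambda})\le19\varepsilon_n+2^{1+q/2}c_1\varepsilon_n+\frac1n+c_1\varepsilon_n\big(\max\{1,t\}-t^q\big).$$
The last bracket is at most $1$, and $1/n\le\varepsilon_n$. ∎

## 4 Proofs of the Lower Bounds

For functions on a finite set, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_r$ refer to the counting measure, and $\nu$ is the uniform distribution. The support function of a set $W$ is $h_W(g):=\sup_{f\in W}\langle g,f\rangle$. We write $n_x$ for the number of samples with $x_i=x$. Except in the proof of Theorem 7, $n$ is sufficiently large.

Let $\sigma$ be the largest power of two with $\sigma^2\le\varepsilon_n$, and let $\eta$ be the smallest power of two with $\eta\ge\sigma^{1/\beta}$. Then
$$\sigma^2\ge\varepsilon_n/4,\qquad\sigma\eta\le2n^{-\frac1{2p}},\qquad\eta\le2n^{-\frac1{4p}} .\tag{6}$$
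For $u\in\{-1,1\}^X$, let $P_u$ be the distribution on $X\times\{-1,1\}$ with marginal $\nu$ and regression function $\sigma u$. If $\eta u\in B_E$, then $P_u$ satisfies (3). Indeed, the choices $f=0$ and $f=\sigma u$ bound the infimum in (3) by
$$\sigma^2\min\{1,\lambda/\eta^2\}\le\sigma^2(\lambda/\eta^2)^\beta\le\lambda^\beta .$$

We first construct the family of Theorem 4. Put $\alpha:=\frac\beta{p(1+\beta)}<\frac12$ and $\gamma:=\min\{\frac12-\alpha,\frac1{4p}\}$, and define
$$b:=\lfloor\sigma^{-2}\ln n\rfloor,\qquad J:=\lceil n/b\rceil,\qquad\kappa:=\lceil n^\gamma\rceil .$$
Since $b\le4n^\alpha\ln n$ and $\gamma+2\alpha<1$, we have
$$\kappa\,b\,(1+\ln J)^2\le J.\tag{7}$$
The input space $X:=\{1,\dots,J\}\times\{1,\dots,b\}$ consists of $J$ blocks and has $N:=Jb\in[n,2n]$ elements. We write $g_j$ for the restriction of $g\in\mathbb R^X$ to block $j$.

Let $\mathbb F$ be a prime field with $J<|\mathbb F|\le2J$, and regard $1,\dots,J$ as elements of $\mathbb F$. For a key $w\in\{0,1\}^\kappa$, let $Q_w$ be the polynomial over $\mathbb F$ with coefficient vector $w$. Let $T\in[n^6,2n^6]$ be a power of two. A *table* is a map $c:\mathbb F\times\{1,\dots,T\}\to\{-1,1\}^b$. Given a table, a key $w$, and $t\in\{1,\dots,T\}^J$, the *codeword* $u(w,t)\in\{-1,1\}^X$ is defined by
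$$u(w,t)_j:=c\big(Q_w(j),t_j\big),\qquad j=1,\dots,J.$$

**Lemma 9** *There is a universal constant $C_1$ such that, with probability $1-o(1)$, a uniformly random table satisfies*
$$\sum_{(\xi,r)\in I}\langle v,c(\xi,r)\rangle^2\le C_1\,b\ln n\,\|v\|_2^2\tag{8}$$
*for all $v\in\mathbb R^b$ and all sets $I\subset\mathbb F\times\{1,\dots,T\}$ with $|I|=b$.*

**Proof:** A $b\times b$ matrix of independent random signs has operator norm at most a universal multiple of $\sqrt b+x$ with probability at least $1-2e^{-x^2}$, see [26, Theorem 4.4.5]. There are at most $n^{8b}$ sets $I$, so it suffices to take $x^2=9b\ln n$. ∎

We call a table *good* if it satisfies (8), and we put
$$\Lambda:=2\sqrt{C_1J\ln n}\ \le\ \sqrt{8C_1}\,\sigma\sqrt N .\tag{9}$$
The next lemma uses the list decoding algorithm of Guruswami and Sudan [13]. Given $m$ distinct points in $\mathbb F^2$, it finds all polynomials of degree at most $\kappa$ whose graphs contain more than $\sqrt{\kappa m}$ of the points, in time polynomial in $m$ and $|\mathbb F|$.

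**Lemma 10** *Given a good table and a rational $g\in\mathbb R^X$, one can compute in polynomial time a list that contains every key $w$ for which $|\langle g,u(w,t)\rangle|>\Lambda\|g\|_2$ holds for some $t$.*

**Proof:** For each block $j$, let $I_j$ consist of $b$ pairs $(\xi,r)$ with the largest values of $|\langle g_j,c(\xi,r)\rangle|$. By (8), every other pair has a value of at most $\sqrt{C_1\ln n}\,\|g_j\|_2$. Let $\pi(j,\xi)$ be the largest value of a pair in $I_j$ with first entry $\xi$, and let it be zero if there is no such pair. Then (8) gives
$$\sum_{j,\xi}\pi(j,\xi)^2\le C_1b\ln n\,\|g\|_2^2=:V^2.$$
Moreover, $\sum_j\|g_j\|_2\le\sqrt J\|g\|_2$ shows that, for all $w$ and $t$,
$$|\langle g,u(w,t)\rangle|\le\sum_{j=1}^J\pi(j,Q_w(j))+\frac\Lambda2\|g\|_2 .\tag{10}$$
For every positive value $\theta$ of $\pi$, we run the list decoder on the set $\{(j,\xi):\pi(j,\xi)\ge\theta\}$, which has at most $V^2/\theta^2$ elements. We output all keys $w$ whose polynomial $Q_w$ is found.

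Suppose that $w$ is not in the output, and let $\pi_1\ge\dots\ge\pi_J$ be the numbers $\pi(j,Q_w(j))$ in decreasing order. If $\pi_i>0$, the run with $\theta=\pi_i$ shows that $i\le\sqrt\kappa\,V/\pi_i$. By (7) we conclude that
$$\sum_i\pi_i\le\sqrt\kappa\,V(1+\ln J)\le\frac\Lambda2\|g\|_2 .$$
Now (10) gives $|\langle g,u(w,t)\rangle|\le\Lambda\|g\|_2$ for all $t$. ∎

Fix an encryption scheme as in Definition 3. Its polynomial $\ell$ will be specified in the proof of Theorem 4. Put
$$s:=\lceil4\eta^2\Lambda^2\rceil,\qquad W:=\{f\in\mathbb R^X:\|f\|_\infty\le1,\ \|f\|_2\le\sqrt s\}.$$
By (6) and (9), we have $s\le Cn^{1-1/p}$. An index $\omega$ consists of the parameters above, a good table $c$, and a ciphertext $z$. For *every* $w\in\{0,1\}^\kappa$, let $t(w)$ be the result of decrypting $z$ with $w$. If this result does not encode an element of $\{1,\dots,T\}^J$, we put $t(w):=(1,\dots,1)$. We define $E_\omega$ by
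$$U:=\big\{\pm\eta\,u(w,t(w)):w\in\{0,1\}^\kappa\big\},\qquad B_{E_\omega}:=\operatorname{conv}(W\cup U).$$

**Lemma 11** *The family $(E_\omega)$ is tractable, and it satisfies (2) for $P_X=\nu$ with a constant $a=a(p)$.*

**Proof:** We have $\|f\|_\infty\le\|f\|_{E_\omega}\le\|f\|_2$. Given such bounds, a norm can be approximated in polynomial time whenever its dual norm can, see [12, Chapter 4] and [11]. The dual norm is $\max\{h_W,h_U\}$. The function $h_W$ can be approximated efficiently, since membership in $W$ is easy to test. It therefore suffices to find all $v\in U$ with $\langle g,v\rangle>h_W(g)$.

Write $g=g'+g''$, where $g'$ keeps the $s$ entries of largest modulus. Since $\operatorname{sign}g'\in W$, we have $h_W(g)\ge\|g'\|_1$. We claim that also $h_W(g)\ge\sqrt s\|g''\|_2$, where we may assume $g''\ne0$. If $\sqrt s\|g''\|_\infty\le\|g''\|_2$, the claim follows from $\sqrt s\,g''/\|g''\|_2\in W$. Otherwise, $\sqrt s\|g''\|_2\le s\|g''\|_\infty\le\|g'\|_1$.

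Now let $u=u(w,t(w))$ satisfy $\eta|\langle g,u\rangle|>h_W(g)$. Since $\eta\le1/2$, we obtain
$$\eta|\langle g'',u\rangle|>h_W(g)-\eta\|g'\|_1\ge\frac{h_W(g)}2\ge\frac{\sqrt s}2\|g''\|_2\ge\eta\Lambda\|g''\|_2 .$$
Hence $w$ is in the list that Lemma 10 produces for $g''$. For each key in this list we decrypt $z$, build the codeword, and compute its inner product with $g$. This proves tractability.

For (2), we use $B_{E_\omega}\subset\sqrt sB_2+\operatorname{conv}U$ and the additivity of entropy numbers. Let $\mu$ be any distribution on $X$. The identity from $\ell_2(X)$ to $L_2(\mu)$ has the singular values $\sqrt{\mu(x)}$, and the $i$th largest of them is at most $(\sum_x\mu(x)^p/i)^{1/(2p)}$. Carl's inequality [6, Theorem 3.1.1] thus gives
$$e_i(\sqrt sB_2,L_2(\mu))\le C\sqrt s\Big(\sum_x\mu(x)^p\Big)^{\frac1{2p}}i^{-\frac1{2p}} .$$
For $\mu=\nu$, the sum equals $N^{1-p}$. For $\mu=D_X$, its expectation is at most $Cn^{1-p}$, because each $n_x$ is binomial with mean at most one. By $s\le Cn^{1-1/p}$ and Jensen's inequality, the (expected) entropy numbers are at most $Ci^{-1/(2p)}$ in both cases.

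Finally, $U$ has at most $2^{\kappa+1}$ elements, each of norm $\eta$ in $L_2(\mu)$. By Maurey's argument [26, Theorem 0.0.2], the averages of $m$ elements form an $\eta/\sqrt m$-net of $\operatorname{conv}U$. Therefore
$$e_i(\operatorname{conv}U,L_2(\mu))\le\eta\sqrt{2(\kappa+1)/i}\le i^{-\frac1{2p}},$$
where the last step uses (6) and $\gamma\le1/(4p)$. ∎

The next lemma shows that the sample alone reveals almost nothing about the key. Its proof is a version of Wyner's soft covering argument [28].

**Lemma 12** *Fix a key $w$. Let the table $c$, the vector $t\in\{1,\dots,T\}^J$, and $u^0\in\{-1,1\}^X$ be independent and uniform. Draw $D\sim P^n_{u(w,t)}$ and $D^0\sim P^n_{u^0}$. Then the total variation distance between the laws of $(c,D)$ and $(c,D^0)$ is at most $n^{-1/2}$.*

**Proof:** We condition on $x_1,\dots,x_n$. Let $\phi_j(\cdot\,|v)$ be the law of the labels in block $j$ when the regression function on this block is $\sigma v$. Given $c$, the blocks of labels are independent in both samples. Their laws in $D$ and $D^0$ are, respectively,
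$$\psi_j:=\frac1T\sum_{r=1}^T\phi_j\big(\cdot\,|\,c(Q_w(j),r)\big)\qquad\text{and}\qquad\psi_j^0:=\mathbb E_v\,\phi_j(\cdot\,|v),$$
where $v$ is uniform on $\{-1,1\}^b$. The distance in question is therefore at most $\sum_j\mathbb E\|\psi_j-\psi_j^0\|_1$. Since $\psi_j$ is an average of $T$ independent terms with mean $\psi_j^0$, the Cauchy–Schwarz inequality gives
$$\mathbb E_c\|\psi_j-\psi^0_j\|_1\le\sum_y\Big(\frac{\mathbb E_v\phi_j(y|v)^2}T\Big)^{1/2}\le\Big(\frac{\chi_j}T\Big)^{1/2},\qquad\chi_j:=\sum_y\frac{\mathbb E_v\phi_j(y|v)^2}{\psi_j^0(y)} .$$
The quantity $\chi_j$ is a product over the points $x$ of block $j$. Let $\phi_\pm$ be the law of $n_x$ independent signs with mean $\pm\sigma$. The factor that belongs to $x$ equals
$$1+\sum\frac{(\phi_+-\phi_-)^2}{2(\phi_++\phi_-)}\le1+\sum\big(\sqrt{\phi_+}-\sqrt{\phi_-}\big)^2=3-2(1-\sigma^2)^{n_x/2}\le e^{2\sigma^2n_x} .$$
The number of samples in block $j$ is binomial with mean $n/J\le b$. Averaging over $x_1,\dots,x_n$ thus yields
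$$\mathbb E\chi_j\le\exp\big((e^{2\sigma^2}-1)b\big)\le e^{3\sigma^2b}\le n^3 .$$
Hence the distance is at most $J(n^3/T)^{1/2}\le n^{-1/2}$. ∎

**Proof of Theorem 4:** Consider the following *real* experiment. Generate a key $w$, and independently a uniform table $c$ and a uniform $t$. Let $z$ be an encryption of $t$, let $\omega$ be formed from $c$ and $z$, put $u:=u(w,t)$, and draw $D\sim P_u^n$. We call $(w,c,t,z)$ *valid* if $c$ is good and $z$ decrypts to $t$ under $w$. This has probability $1-o(1)$. In the valid case $\eta u\in U$, so $E_\omega$ and $P_u$ satisfy (3), and they satisfy (2) by Lemma 11.

Fix a polynomial-time learning method. Let $\delta_n$ be the probability that the outcome is valid and $\mathcal E_{P_u}(f_D)\le\sigma^2/4$. We will show that $\delta_n\to0$. The theorem then follows from (6) by fixing a valid outcome for which this event has conditional probability at most $0.1$.

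If $\mathcal E_{P_u}(f_D)\le\sigma^2/4$, the angle between $f_D$ and $u$ is at most $\pi/6$. By (9), this gives
$$\langle f_D,u\rangle\ge\tfrac12\sqrt N\|f_D\|_2>\Lambda\|f_D\|_2 .$$
Let $\mathcal B$ be the algorithm that computes $f_D$ from $(c,z,D)$, applies Lemma 10 to $f_D$, and outputs a random element of the list. We stop it after polynomially many steps on invalid inputs. In the real experiment, $\mathcal B$ outputs $w$ with probability at least $\delta_nn^{-O(1)}$. More precisely, $w$ is in its list with probability at least $\delta_n$.

We now describe the real experiment in a different order. Given $(w,c,D)$, the entries $t_j$ are independent, and the probability of $t_j=r$ is proportional to the likelihood of the labels in block $j$ under $c(Q_w(j),r)$. These $T$ weights are positive rationals that can be computed in polynomial time. By inverting the distribution function with $n$ random bits per block, we can sample $t$ up to an error of $JT2^{-n}$ in total variation.

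Once $c$, $D$, and these bits are fixed, the sampled $t$ is a function $\Gamma(w)$ of the key, computed by a circuit of size polynomial in $n$. This size does not depend on the encryption scheme or on the learning method. Since $n\le\kappa^{1/\gamma}$, we can choose the polynomial $\ell$ such that $\ell(\kappa)$ bounds both this size and the length of $t$.

Consider the following adversary, who does not know $w$. It draws $c$ and $D^0$ as in Lemma 12, together with the random bits. It submits the circuit $\Gamma$ built from them, receives an encryption $z$ of $\Gamma(w)$, and runs $\mathcal B$ on $(c,z,D^0)$. By Lemma 12, the law of $(w,c,D^0,z)$ is within $o(1)$ of the law of $(w,c,D,z)$ in the real experiment. Hence the list contains $w$ with probability at least $\delta_n-o(1)$, and the adversary outputs $w$ with probability at least $(\delta_n-o(1))\,n^{-O(1)}$. If $\delta_n$ did not tend to zero, this would contradict Definition 3 for infinitely many $\kappa$. ∎

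Theorems 6 and 7 rest on the following observation.

**Lemma 13** *Let $W$ be a symmetric convex body. For each query to a solver for the norm with unit ball $W$, there are a correct answer and a vector $g$ with $h_W(g)\le1$ such that this answer is also correct for the unit ball $W':=\operatorname{conv}(W\cup\{\pm v\})$ whenever $|\langle g,v\rangle|\le1$.*

**Proof:** Let $f$ be the queried point or a minimizer, according to the type of the query. In the first case, let $g$ be any subgradient of $\|\cdot\|_W$ at $f$. In the other two cases, optimality of $f$ is equivalent to $-\mu g\in\partial\Psi(f)$ for such a subgradient $g$. Here $\mu\ge0$, $\|f\|_W\le r$, and $\mu(r-\|f\|_W)=0$ for a constrained query, while $\mu=\lambda q\|f\|_W^{q-1}$ for a penalized one.

If $|\langle g,v\rangle|\le1$, then $h_{W'}(g)\le1$, and hence $\|f\|_W=\langle g,f\rangle\le\|f\|_{W'}\le\|f\|_W$. So the two norms agree at $f$, and $g$ is a subgradient of both. The optimality conditions are therefore unchanged. ∎

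We fix one such answer for every query and call it the *default* answer. As a solver for $W'$ we take one that returns the default answer whenever it is correct. The *default run* of a method is the run in which all queries receive their default answers. It depends only on the data and the coins of the method. It coincides with the true run if $|\langle g,v\rangle|\le1$ for all vectors $g$ that Lemma 13 associates with its queries.

**Proof of Theorem 6:** Each $n_x$ is binomial with mean one. Hence there is a $C_2=C_2(p)$ such that $\|(n_x)_x\|_{L_{4p}(\nu)}\le C_2$ with probability at least $0.99$. Let
$$W:=4C_2\,n^{-\frac1{2p}}B_{L_{4p}(\nu)}+\sqrt\eta\,B_2,\qquad B_E:=\operatorname{conv}(W\cup\{\pm\eta u\}),$$
where $u$ is uniform on $\{-1,1\}^X$, and let $D\sim P_u^n$. For large $n$ we have $B_E\subset[-1,1]^X$, and (3) holds because $\eta u\in B_E$.

By Schütt's theorem [23], the $i$th entropy number of the unit ball of $\ell_r^n$ in $\ell_\infty^n$ is at most $C_r(\ln(en/i)/i)^{1/r}$ for $i\le n$, and at most $C_r2^{-i/n}n^{-1/r}$ for $i\ge n$. We apply this with $r=4p$, using $\ln(en/i)\le n/i$, and wit $r=2$, using $\eta\ln n\to0$. Both summands of $W$ then satisfy a bound of the form (4). So does the segment $[-\eta u,\eta u]$, and hence $B_E$ satisfies (4).

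Given $D$, the signs $u(x)$ are independent, and their means satisfy
$$|\bar u(x)|\le\tanh(n_x\operatorname{artanh}\sigma)\le\sigma n_x .$$
By (6), we therefore have $\eta\bar u\in W/2$ with probability at least $0.99$. Let $g$ be a vector from the default run. Then $\|g\|_2\le\eta^{-1/2}$, because $W\supset\sqrt\eta B_2$. Conditionally on $D$ and the coins, Hoeffding's inequality shows that $|\langle g,\eta(u-\bar u)\rangle|>1/2$ has probability at most
$$2e^{-1/(8\eta)}\le2\exp\big(-n^{\frac1{4p}}/16\big).$$
By a union bound over the queries, the true run equals the default run with probability at least $0.99-o(1)$.

The output $f$ of the default run is determined by $D$ and the coins. Given these, the events $f(x)u(x)\le0$ are independent, and their probabilities are at least $(1-\sigma n_x)/2$. Since $\sum_xn_x=n$, at least a quarter of them occur with probability $1-o(1)$. In this case $\mathcal E_{P_u}(f)\ge\sigma^2/4\ge\varepsilon_n/16$. It remains to fix a $u$ that does at least as badly as the average. ∎

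**Proof of Theorem 7:** Write $t:=t(K)$. Then $t\ge1/2$, since $K\supset B_2$. By convexity, $\mathrm w(K\cap rB_2)\le rt$ for all $r\ge t$.

*i).* Let $r\ge t$, and let $v_0$ maximize $|\langle v,u\rangle|$ over $K':=K\cap(\mathbb Ru+rB_2)$. Each $f\in K_u\cap rB_2$ lies in $v+\mathbb Ru$ for some $v\in K'$. There is an $\alpha'\in[-1,1]$ such that $v':=v-\alpha'v_0$ is orthogonal to $u$. Then $v'\in2(K\cap rB_2)$, and $f-v'$ is an element of $\operatorname{span}\{u,v_0\}$ of length at most $3r$. Consequently, $\mathrm w(K_u\cap rB_2)\le2rt+5r$.

The worst-case mean squared error of least squares over a symmetric convex body $L$ is at most a universal multiple of $\sup\{r^2:\mathrm w(L\cap rB_2)\ge r^2/2\}$, see [7] and [21, Proposition 2.4 and the proof of Corollary 2.6]. This gives *i)*.

*ii).* Let $\Pi$ be the metric projection onto $K\cap tB_2$, and put $A:=\mathbb E\,\Pi(G)G^{\mathsf T}=\mathbb E\,\nabla\Pi(G)$. Since $\Pi$ is $1$-Lipschitz and the gradient of a convex function, $A$ is symmetric with $0\preceq A\preceq I$. Moreover,
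$$\operatorname{tr}A=\mathbb E\langle G,\Pi(G)\rangle\ge\mathbb E\max_{v\in K\cap tB_2}\big(\langle G,v\rangle-\tfrac12\|v\|_2^2\big)\ge t^2/2 .$$
The vector $AG$ is the linear part of the Hermite expansion of $\Pi(G)$. By Pisier's theorem [20, Chapter 2], taking this linear part has norm $O(\ln(n+1))$ on square-integrable functions with values in any $n$-dimensional normed space. Hence $S:=A/(C_3\ln(n+1))$ satisfies $S\preceq I$ and $\mathbb E\|SG\|_K\le1/200$ for a universal constant $C_3$.

Draw $u\sim N(0,S)$. Given $u+G$, the vector $u$ is Gaussian with some mean $\bar u$ and covariance $\Sigma:=S(I+S)^{-1}$, where $S/2\preceq\Sigma\preceq I$. The vector $\bar u$ is centered Gaussian with covariance $S^2(I+S)^{-1}\preceq S^2$. Thus $\mathbb E\|\bar u\|_K\le1/200$, and $\bar u\in K/2$ with probability at least $0.99$. Each vector $g$ of the default run has $\|g\|_2\le\tau^{-1/2}$, so $|\langle g,u-\bar u\rangle|>1/2$ has conditional probability at most $2e^{-\tau/8}$. The true run therefore equals the default run with probability at least $0.98$.

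Given the data and the coins, the error $Z$ of the default run is Gaussian with covariance $\Sigma$. It satisfies $\mathbb E\|Z\|_2^2\ge\operatorname{tr}\Sigma$ and $\mathbb E\|Z\|_2^4\le3(\mathbb E\|Z\|_2^2)^2$. By the Paley–Zygmund inequality, $\|Z\|_2^2\ge\operatorname{tr}\Sigma/2$ with probability at least $1/12$. Averaged over $u$, the mean squared error of the true run is thus at least $(1/12-0.02)\operatorname{tr}\Sigma/2\ge ct^2/\ln(n+1)$. ∎

The last proof uses a variant of the semidefinite relaxation for sparse principal components [8], and a reduction in the style of [2, 4]. Its main point is that the relaxation itself has small entropy.

**Proof of Theorem 8:** Fix a small $\delta>0$, and put
$$k:=\big\lfloor n^{\frac1{2p+2+\vartheta}}\big\rfloor,\qquad m:=\lceil k^{2+\delta}\rceil,\qquad M:=\lceil n/m^2\rceil .$$
Then $m^2\le n$ and $M\le Ck^{2p-2+\vartheta}$. Let $X$ consist of $M$ blocks, each a copy of the set of unordered pairs in $\{1,\dots,m\}$. Then $n/4\le|X|\le n$. Define
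$$\mathcal Z:=\Big\{Z\in[0,1]^{m\times m}:Z\succeq0,\ \operatorname{tr}Z\le k,\ \sum_{i,j}Z_{ij}\le k^2\Big\}.$$
Let $B_{E_n}$ consist of the functions whose restriction to each block is the off-diagonal part of a matrix in $\mathcal Z-\mathcal Z$. This ball lies in $[-1,1]^X$ and contains the indicator of every point. Its support function is a sum of values of bounded semidefinite programs. Hence $(E_n)$ is tractable.

Let $\rho\in(0,1]$, and let $\mathcal N(\rho)$ be the number of Frobenius balls of radius $C\rho k$ needed to cover $\mathcal Z$. Maurey's argument, applied to the constraint $\sum Z_{ij}\le k^2$, gives $\ln\mathcal N(\rho)\le Ck^2\rho^{-2}\ln n$.

For $\rho\ge k^{-1/4}$ we need a better bound. Given $Z\in\mathcal Z$, let $H:=\{i:Z_{ii}>\rho^4\}$, and let $L$ be its complement. Then $|H|\le k\rho^{-4}$. The entries of $Z_{LL}$ are at most $\rho^4$, so $\|Z_{LL}\|_F\le\rho^2k$. Writing $Z=YY^{\mathsf T}$, we find
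$$\|Z_{HL}\|_F^2=\langle Y_H^{\mathsf T}Y_H,Y_L^{\mathsf T}Y_L\rangle\le\|Z_{HH}\|_F\|Z_{LL}\|_F\le\rho^2k^2 .$$
Since $\operatorname{tr}Z_{HH}\le k$, the matrix $Z_{HH}$ is within $\rho k$ of its spectral truncation to rank $\lceil\rho^{-2}\rceil$. This truncation is determined up to an error of one by the set $H$ and by $|H|\lceil\rho^{-2}\rceil$ numbers of $C\ln n$ bits each. Hence $\ln\mathcal N(\rho)\le Ck\rho^{-6}\ln n$. For all $\rho\in(0,1]$ we conclude that
$$\ln\mathcal N(\rho)\le C\min\{k^2\rho^{-2},k\rho^{-6}\}\ln n\le Ck^{2-\vartheta}\rho^{-2p}\ln n,$$
where we used $2+4\vartheta\le2p$.

Taking products over the blocks, we cover $B_{E_n}$ by $\exp(C(k/\rho)^{2p}\ln n)$ balls of radius $C\rho k^{-1-\delta}$ in $L_2(\nu)$. For $\rho=1$, a single ball suffices. Therefore
$$e_i(B_{E_n},L_2(\nu))\le Ck^{-\delta}(\ln n/i)^{\frac1{2p}} .$$
Moreover, $D_X\le(\max_xn_x)\,\nu$, and $\max_xn_x\le\ln n$ except with superpolynomially small probability. The factor $k^{-\delta}$ absorbs all logarithms, so (2) holds with $a=1$.

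Now let $\sigma'$ be the largest power of two not exceeding $1/(2\ln n)$. In each block, choose an independent uniform $k$-set of vertices. Let $f_P^*$ equal $\sigma'$ on the pairs inside these sets and zero elsewhere, and let the labels be $\pm1$. Then $f_P^*\in B_{E_n}$. If $\delta$ is small enough, the number
$$\Delta:=\frac{\|f_P^*\|_{L_2(\nu)}^2}{\ln n}\ge\frac{k^{-2-2\delta}}{C\ln^3n}$$
exceeds the bound in the theorem. It thus suffices to show that $\mathcal E_P(f_D)\le\Delta$ has probability $o(1)$.

Given a planted clique instance on $m$ vertices, we assign it to a uniformly random block and simulate all other blocks and the points $x_1,\dots,x_n$ directly. For a pair $x$ in the chosen block with $n_x\le\ln n$, let $\phi$ and $\phi_0$ be the laws of $n_x$ independent signs with mean $\sigma'$ and $0$, respectively. We have $\phi\le2\phi_0$, since $(1+\sigma')^{\ln n}\le2$. We draw the labels at $x$ from $\phi$ if $x$ is an edge, and from $2\phi_0-\phi$ otherwise. Up to $o(1)$ in total variation, this produces a sample from $P^n$ in which the $k$-set of the chosen block is the clique, and in which the position of this block is independent of $(P,D)$.

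Suppose that $\mathcal E_P(f_D)\le\Delta$. With conditional probability at least $1/2$, the error on the chosen block is at most twice the average over the blocks. In this case the graph $\{x:f_D(x)>\sigma'/2\}$ differs from the clique in $o(k^2)$ pairs. Its set $R$ of vertices of degree at least $k/2$ then differs from the clique in $o(k)$ vertices. With probability $1-o(1)$, every vertex outside the clique has at most $0.6k$ neighbors in the clique. The clique then consists exactly of the vertices with at least $0.8k$ neighbors in $R$ in the given graph. By the planted clique hypothesis, $\mathcal E_P(f_D)\le\Delta$ therefore has probability $o(1)$. ∎
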